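# Polynomial Iteration Bounds for Gauss-Southwell Thresholding in Well-Conditioned ℓ₁-regularized Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

As implemented by Yun and Toh, the coordinate gradient descent (CGD) method updates the coordinates whose residual is at least a fraction $\upsilon$ of the largest one. We study the cost of this rule on ℓ₁-regularized problems in $n$ variables whose smooth part has Hessian spectrum in $[1-\delta,1+\delta]$. Let $\gamma(\delta,\upsilon)=s/(2+s)$, where $\delta^s+\upsilon^s=1$. Consider any method that starts at the origin and admits a new coordinate only when its gradient entry is, in magnitude, at least $\upsilon$ times the largest. For all $\delta,\upsilon\in(0,1)$, we construct least squares problems on which every such method needs $\Omega(n^{\gamma(\delta/6,\upsilon/4)})$ iterations to halve the objective gap. Stepsizes, momentum, continuation and subspace minimization are unrestricted. Conversely, for each $\omega\in(\upsilon,1)$, a simple method of this kind needs $O(n^{\gamma(\delta,\omega)})$ iterations. The resulting bounds on the optimal exponent have ratio tending to 1 as $\delta\upsilon\to0$ with $\delta,\upsilon$ bounded away from 1. Finally, the CGD method with exact line search and a fixed $\upsilon\le1/2$ can need $\Omega(n)$ iterations for every fixed $\delta$.

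**Key words.** Coordinate gradient descent, Gauss-Southwell rule, lower complexity bound, ℓ₁-regularization, restricted isometry, Q-linear convergence

## 1 Introduction

Sparse reconstruction and feature selection lead to the problem

$$\min_{x\in\Re^n}\ F(x)\stackrel{\rm def}{=}f(x)+\mu\|x\|_1, \tag{1}$$

with $f$ smooth and convex and $\mu\ge0$. The main example is

$$f(x)=\tfrac12\|Ax-b\|^2. \tag{2}$$

For $0<\delta<1$, let $\mathcal P(n,\delta)$ be the class of problems (1) with $f\in C^2$ and

$$(1-\delta)I\preceq\nabla^2f(x)\preceq(1+\delta)I\qquad\forall x.$$

Up to scaling, these are the problems with condition number at most $\kappa=(1+\delta)/(1-\delta)$. Small $\delta$ corresponds to the restricted isometry regime of compressed sensing.

Yun and Toh [13] applied the CGD method of Tseng and Yun [12] to (1). Their Theorem 3.1, Corollary 3.3 and Remark 3 give Q-linear convergence, with an asymptotic factor of at most $\delta$ on $\mathcal P(n,\delta)$ for suitable parameters. This factor does not depend on $n$. It rests on the hypothesis that the block eventually contains every index $j$ with $|\nabla_jf(x^*)|=\mu$. Their code does not enforce this hypothesis. It keeps the coordinates whose residual is comparable to the largest one, and adds exact line search, adaptive thresholds and continuation. They ask whether nonmonotone descent would help further. We ask whether any such device can give the implemented rule a dimension-free iteration bound.

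Relative thresholds also appear in the stagewise weak pursuits of Blumensath and Davies [2], the selective parallel methods of Facchinei, Scutari and Sagratella [5], and the greedy block Gauss-Seidel methods of Li and Zhang [7]. Those papers give convergence guarantees and experiments. For single-coordinate greedy rules, Nutini et al. [9] and Karimireddy et al. [6] proved rates in terms of strong convexity in the ℓ₁ norm. Zhang [14] and Cohen, Dahmen and DeVore [4] showed that, under restricted isometry, orthogonal matching pursuit needs a number of steps proportional to the sparsity. Single-coordinate methods plainly need that many steps. A threshold rule can select all coordinates at once, so this counting argument does not apply to it. The classical chain constructions [8, 3] do not settle the question either, because they also apply to the full gradient method, whose rate is dimension-free. We know of no published bound that excludes a dimension-free rate for all threshold methods at a fixed condition number.

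For $\delta,\upsilon\in(0,1)$, define

$$\gamma(\delta,\upsilon)\stackrel{\rm def}{=}\frac{s}{2+s},\qquad\text{where } s=s(\delta,\upsilon)>0\text{ solves }\ \delta^s+\upsilon^s=1. \tag{3}$$

This function is continuous, increases in each argument, and takes values in $(0,1)$. We prove three results.

1. Every method that starts at 0 and admits coordinates through a relative threshold of at least $\upsilon$ needs $\Omega(n^{\gamma(\delta/6,\upsilon/4)})$ iterations on one explicit least squares problem in $\mathcal P(n,\delta)$ (Theorem 3.1). The method may know the problem and may give arbitrary values to the admitted coordinates.
2. For every $\omega\in(\upsilon,1)$, a monotone method of this kind halves the gap in $O(n^{\gamma(\delta,\omega)})$ iterations on all of $\mathcal P(n,\delta)$ (Theorem 3.2). The optimal exponent of $n$ therefore lies strictly between 0 and 1. For fixed $\upsilon$ and $\delta\to0$, it is
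$$(1+o(1))\,\frac{\ln\ln(1/\delta)}{2\ln(1/\delta)}.$$
3. The CGD method with exact line search and a fixed threshold $\upsilon\le1/2$ does not attain this exponent. For large $n$, its Q-factor can be as large as $\delta^{6/(\upsilon^2\delta^2n)}$ (Theorem 4.1).

Section 2 defines the class of methods. Section 3 proves the first two results and Section 4 the third. Section 5 describes what remains open.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $x^*$ is the minimizer of (1), $F^*=F(x^*)$, and ${\rm supp}(x)=\{j\mid x_j\ne0\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\delta,\upsilon,\omega$ only.

## 2 Block Selection by Relative Thresholds

We first recall the CGD method, and then isolate the one property of it that the lower bound uses.

Given $x$, $g=\nabla f(x)$ and a diagonal $H\succ0$, let $d_j$ be the minimizer and $q_j\le0$ the minimum value of

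$$t\mapsto g_jt+\tfrac12H_{jj}t^2+\mu|x_j+t|-\mu|x_j|. \tag{4}$$

**CGD method with thresholds:**

Set $x^0=0$. At iteration $k$:

1. Choose $H^k$ and $\upsilon^k\in(0,1]$, and compute all $d_j,q_j$ at $x^k$.
2. Select the block by the Gauss-Southwell-r threshold
$$\mathcal J^k=\{j\mid |d_j|\ge\upsilon^k\max_i|d_i|\} \tag{5}$$
or by the Gauss-Southwell-q threshold
$$\mathcal J^k=\{j\mid |q_j|\ge(\upsilon^k)^2\max_i|q_i|\}. \tag{6}$$
3. Let $d^k$ agree with $d$ on $\mathcal J^k$ and vanish elsewhere. Set $x^{k+1}=x^k+\alpha^kd^k$.

The square in (6) puts the two rules on the same scale. The *minimization rule* takes $\alpha^k\in\arg\min_{\alpha\ge0}F(x^k+\alpha d^k)$. *Continuation* replaces $\mu$ in (4) by some $\mu^k\ge0$.

**Definition 2.1** *A sequence $\{x^k\}$ with $x^0=0$ is $\upsilon$-admissible if, whenever $x_j^{k+1}\ne0$, there is an $l\le k$ with*

$$|\nabla_jf(x^l)|\ge\upsilon\|\nabla f(x^l)\|_\infty.$$

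This definition restricts only the time at which a coordinate may first become nonzero.

**Lemma 2.1** *Suppose that $\upsilon^k\ge\upsilon$ and $\max_iH^k_{ii}\le\chi\min_iH^k_{ii}$ for all $k$. Then the CGD method with (5) or (6) is $(\upsilon/\chi)$-admissible, for arbitrary $\alpha^k\in\Re$ and $\mu^k\ge0$.*

**Proof.** It suffices to consider $j,k$ with $x_j^k=0\ne x_j^{k+1}$. Let $g=\nabla f(x^k)$ and $h_i=\max\{|g_i|-\mu^k,0\}$. The optimality condition and the strong convexity of (4) give

$$|d_i|\ge h_i/H^k_{ii},\qquad |q_i|\ge\tfrac12H_{ii}^kd_i^2\ge h_i^2/(2H^k_{ii}),$$

with equality when $x_i^k=0$. Since $j\in\mathcal J^k$, either rule implies $h_j\ge(\upsilon/\chi)\max_ih_i$. Also $h_j>0$, because $d_j\ne0$. Hence

$$|g_j|=\mu^k+h_j\ge\mu^k+(\upsilon/\chi)(\|g\|_\infty-\mu^k)\ge(\upsilon/\chi)\|g\|_\infty.\qquad∎$$

In particular, the least squares implementation of [13, Section 4.1], with all its adaptive updates, is $0.01$-admissible under (5) and $0.1$-admissible under (6). Definition 2.1 also allows Barzilai-Borwein and other nonmonotone steps, momentum, and exact minimization over all coordinates admitted so far. The last case includes stagewise weak orthogonal matching pursuit [2].

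## 3 Complexity Analysis

Let $K(n,\delta,\upsilon)$ be the least $K$ such that every problem in $\mathcal P(n,\delta)$ has a $\upsilon$-admissible sequence with

$$F(x^K)-F^*\le\tfrac12\,(F(0)-F^*).$$

We bound this quantity from both sides.

### 3.1 A Known Convergence Result

The only result we import is the exact objective contraction factor of the proximal gradient method, due to Taylor, Hendrickx and Glineur [11]. We state it for stepsize 1.

**Proposition 3.1** *Let $f$ be $(1-\delta)$-strongly convex with a $(1+\delta)$-Lipschitz gradient, let $P:\Re^n\to\Re$ be convex, and put $G=f+P$. If $x^+$ minimizes $\nabla f(x)^Tz+\frac12\|z-x\|^2+P(z)$ over $z$, then*

$$G(x^+)-\min G\le\delta^2\,(G(x)-\min G).$$

Without a threshold, one iteration therefore halves the gap whenever $\delta^2\le1/2$.

### 3.2 The Lower Bound

We arrange blocks of coordinates in a forest. Reducing the gradient on a block creates larger gradient entries on its children. This is possible with a coupling of small norm because the children have far fewer coordinates. Until a subtree has been completely admitted, it keeps $\|\nabla f\|_\infty$ high enough to exclude the later siblings. The result is an analogue of the chain constructions of [8, 3], with the threshold enforcing the order of discovery.

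Fix $\delta,\upsilon\in(0,1)$ and $n$. In this subsection,

$$\delta_0=\delta/6,\quad \upsilon_0=\upsilon/4,\quad s=s(\delta_0,\upsilon_0),\quad\gamma=\gamma(\delta_0,\upsilon_0),$$

$$p=\delta_0^{2+s},\quad t=\upsilon_0^{2+s},\quad W=\upsilon^2n/1200.$$

By (3), $p^\gamma+t^\gamma=1$.

**The forest.** Consider finite words of nonnegative integers. The children of a word $u$ are the words $ui$, $i\ge0$. Define weights and gains by

$$W_\emptyset=W,\qquad W_{ui}=p\,t^i\,W_u,\qquad a_{ui}=2\upsilon_0^{-i}.$$

Let $V$ be the finite set of nonempty words $v$ with $W_v\ge1$, and put $N_v=\lceil W_v\rceil\le2W_v$. Write ${\rm ch}(u)$ for the children of $u$ that lie in $V$. The members of ${\rm ch}(\emptyset)$ are the roots. Since $1-\upsilon_0^s=\delta_0^s$, every $u\in V\cup\{\emptyset\}$ satisfies

$$\sum_{v\in{\rm ch}(u)}a_v^2N_v\le8pW_u\sum_{i\ge0}\upsilon_0^{si}=8\delta_0^2W_u=\tfrac29\delta^2W_u. \tag{7}$$

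As $a_v\ge2$, this gives $\sum_{v\in{\rm ch}(u)}N_v\le W_u/18$. Summing over generations yields $\sum_{v\in V}N_v\le W/17$. We can therefore partition $\{1,\dots,n\}$ into blocks $I_v$ of size $N_v$, $v\in V$, and a remainder $I_*$ with $|I_*|\ge0.99n$.

**The problem.** For $u\in V$ and $v\in{\rm ch}(u)$, set

$$B_{ij}=B_{ji}=a_v/N_u\qquad(i\in I_u,\ j\in I_v),$$

and let all other entries of $B$ be zero. Set $c_j=a_v$ on each root block $I_v$, $c_j=2\upsilon_0$ on $I_*$, and $c_j=0$ elsewhere. Let $\bar x_v$ denote the mean of $x$ over $I_v$.

We have $B=C+C^T$, where $(Cx)_j=a_v\bar x_u$ for $j\in I_v$, $v\in{\rm ch}(u)$, $u\in V$, and $(Cx)_j=0$ otherwise. By (7),

$$\|Cx\|^2\le\tfrac29\delta^2\sum_{u\in V}N_u\bar x_u^2\le\tfrac29\delta^2\|x\|^2.$$

Thus $Q=I-B$ has unit diagonal and

$$\|Q-I\|\le\tfrac{2\sqrt2}{3}\,\delta<\delta,\qquad Q\succeq\tfrac1{18}I. \tag{8}$$

We use (2) with $A=Q^{1/2}$ and $b=A^{-1}c$, so that $\nabla f(x)=Qx-c$.

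**The order.** List $V$ as $v_1,\dots,v_{|V|}$ in depth-first preorder, visiting siblings (including the roots) in order of decreasing last letter. Put $S_k=I_{v_1}\cup\dots\cup I_{v_k}$, with $S_0=\emptyset$.

The following lemma is the main step. It holds for all values of $x$ on $S_k$, which is why no choice of steps can avoid the lower bound.

**Lemma 3.1** *If $0\le k<|V|$ and ${\rm supp}(x)\subseteq S_k$, then*

$$|\nabla_jf(x)|<\upsilon\|\nabla f(x)\|_\infty\qquad\forall j\notin S_{k+1}.$$

**Proof.** Let $r=-\nabla f(x)$ and $M=\|r\|_\infty$. Since $r_j=2\upsilon_0$ on $I_*$, we have $M>0$. Put $\bar x_\emptyset=1$. For $v\in V$ with parent $u$, define

$$y_v=a_v\bar x_u,\qquad \phi_v=\sum_{w\in{\rm ch}(v)}\frac{a_wN_w}{N_v}\,\bar x_w.$$

Then $r_j=y_v-x_j+\phi_v$ for $j\in I_v$. Averaging over $I_v$ gives

$$|y_v-\bar x_v+\phi_v|\le M. \tag{9}$$

*Step 1.* We show, by induction from the leaves, that

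$$|\phi_v|\le\tfrac13|\bar x_v|+\tfrac15M\qquad\forall v\in V. \tag{10}$$

At a leaf, $\phi_v=0$. Suppose that (10) holds at each child $w$ of $v$. Then (9) at $w$ gives $\frac23|\bar x_w|\le a_w|\bar x_v|+\frac65M$. Since $a_w\ge2$,

$$|\bar x_w|/a_w\le\tfrac32|\bar x_v|+\tfrac9{10}M.$$

Multiply by $a_w^2N_w/N_v$ and sum over $w$. By (7), these multipliers sum to at most $2/9$, and (10) follows.

*Step 2.* Let $w=v_{k+1}$. We show that

$$|y_v|\le\tfrac{18}5M\quad\text{if } v=w\text{ or } v\in V\text{ is an ancestor of } w. \tag{11}$$

By (9) and (10), every $v\in V$ satisfies $|y_v|\le\frac43|\bar x_v|+\frac65M$. This proves (11) at $w$, because $\bar x_w=0$. If a child $v'$ of $v$ satisfies $|y_{v'}|\le\frac{18}5M$, then $|\bar x_v|=|y_{v'}|/a_{v'}\le\frac95M$. Hence $|y_v|\le\frac{12}5M+\frac65M=\frac{18}5M$, and (11) follows by induction up the tree.

*Step 3.* Let $j\in I_z$, where $z$ comes after $w$, and let $u$ be the parent of $z$. The vector $x$ vanishes on the blocks of $z$ and its children, so $r_j=a_z\bar x_u$. If $u$ equals $w$ or comes after it, then $r_j=0$.

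Otherwise $u=\emptyset$ or $u$ precedes $w$. A subtree occupies an interval of the preorder, so $w$ lies in the subtree of a child $v$ of $u$ that precedes $z$. Then $a_z\le\upsilon_0a_v$, and (11) yields

$$|r_j|\le\upsilon_0|y_v|\le0.9\,\upsilon M.$$

Finally, let $j\in I_*$, and let $v$ be the root of the tree containing $w$. Then $r_j=2\upsilon_0\le\upsilon_0a_v=\upsilon_0y_v\le0.9\,\upsilon M$. ∎

It remains to count the nodes and to check that $I_*$ carries most of the error.

**Theorem 3.1** *Let $\delta,\upsilon\in(0,1)$, $n\ge1$, $s=s(\delta/6,\upsilon/4)$ and $\gamma=\gamma(\delta/6,\upsilon/4)$. There are $b\in\Re^n$ and $A\in\Re^{n\times n}$, with unit columns and $\|A^TA-I\|\le\delta$, such that the following holds for (1)–(2) with any $\mu\in[0,\upsilon/4]$. Every $\upsilon$-admissible sequence satisfies*

$$F(x^k)-F^*>\tfrac12(F(0)-F^*)\qquad\text{and}\qquad\|x^k-x^*\|^2>\tfrac12\|x^*\|^2$$

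*for all $k<(\delta/6)^s(\upsilon^2n/1200)^\gamma$. In particular,*

$$K(n,\delta,\upsilon)\ge(\delta/6)^s\,(\upsilon^2n/1200)^\gamma. \tag{12}$$

**Proof.** Lemma 3.1 and induction give ${\rm supp}(x^k)\subseteq S_k$ for $k\le|V|$. For these $k$, the iterate $x^k$ vanishes on $I_*$.

Let $\nu(R)$ be the number of nodes in the forest when the one-letter word $0$ has weight $R$. Then $\nu(R)=0$ for $R<1$. For $R\ge1$, we count that word, its descendants and the remaining trees separately, and obtain

$$\nu(R)=1+\nu(pR)+\nu(tR).$$

Since $p^\gamma+t^\gamma=1$, induction gives $\nu(R)+1\ge R^\gamma$. Hence $|V|+1\ge(pW)^\gamma$, which is the right-hand side of (12).

The objective separates into a part on $I_*$ and a part on $S=S_{|V|}$. By (7), $\|c_S\|^2\le2W/9$. By (8), the part on $S$ contributes at most $9\|c_S\|^2\le2W$ to $F(0)-F^*$. Optimality gives $(x_S^*)^TQ_{SS}x_S^*\le c_S^Tx_S^*$, so

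$$\|x_S^*\|^2\le18^2\|c_S\|^2\le72W=0.06\,\upsilon^2n.$$

On $I_*$ we have $x_j^*=\upsilon/2-\mu\ge\upsilon/4$, so

$$\|x^*_{I_*}\|^2\ge0.99\,\upsilon^2n/16>72W.$$

At any point vanishing on $I_*$, this part contributes $\frac12\|x_{I_*}^*\|^2>36W$ to the gap. Thus $I_*$ accounts for more than half of both $\|x^*\|^2$ and $F(0)-F^*$. ∎

**Remark 1** The matrix $A$ has restricted isometry constant at most $\delta$ at every order. For an under-determined example, replace $A$ by ${\rm diag}(A,A')$ and $b$ by $(b,0)$, where $A'$ is a wide matrix with restricted isometry constant at most $\delta$ at the desired order. The new gradient entries stay zero, so the proof is unchanged. The solution then has at most $n$ nonzero entries, and the lower bound is polynomial in the sparsity.

### 3.3 The Upper Bound

We now replace the selection of a block by an ℓ₁ penalty on the step. Penalties of this form are known as dry friction [1]. Here the weight of the penalty follows the largest gradient entry, both up and down, on a geometric grid.

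**Friction method:**

Fix $\omega\in(\upsilon,1)$ and set $x^0=0$. At iteration $k$:

1. Put $h^k=\|\nabla f(x^k)\|_\infty-\mu$. If $h^k\le0$, set $\lambda^k=0$. Otherwise let $\lambda^k$ be the smallest element of $\{\omega^i\mid i\in\mathbb Z\}$ that is at least $\upsilon h^k$.
2. Set
$$x^{k+1}=\arg\min_z\Big\{\nabla f(x^k)^Tz+\tfrac12\|z-x^k\|^2+\mu\|z\|_1+\lambda^k\|z-x^k\|_1\Big\}.$$

The subproblem is separable, so an iteration costs one gradient and $O(n)$ further operations. A zero coordinate becomes nonzero only if

$$|\nabla_jf(x^k)|>\mu+\lambda^k\ge\mu+\upsilon h^k\ge\upsilon\|\nabla f(x^k)\|_\infty.$$

Hence the method is $\upsilon$-admissible.

For a problem in $\mathcal P(n,\delta)$, define

$$G^k(z)=F(z)+\lambda^k\|z-x^k\|_1,\qquad \Gamma^k=F(x^k)-\min G^k,\qquad D^k=F(x^k)-G^k(x^{k+1}).$$

Applying Proposition 3.1 to $G^k$ gives

$$F(x^k)-F(x^{k+1})\ge D^k\ge(1-\delta^2)\Gamma^k\ge0. \tag{13}$$

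The analysis uses two properties of $D^k$. A step with a large weight makes a large decrease, and it leaves little for later steps to gain until the weight drops below its own.

**Lemma 3.2** *Let $\eta=(1-\delta^2)(\omega/\upsilon-1)^2/4$.*

**(a)** *$D^k\ge\eta(\lambda^k)^2$ for all $k$.*

**(b)** *If $\lambda^l\ge\lambda^k$ for $k\le l\le m$, then $\sum_{l=k+1}^mD^l\le\delta^2\sum_{l=k}^mD^l$.*

**Proof.** (a) We may assume $\lambda^k>0$. By minimality, $\omega\lambda^k<\upsilon h^k$, so $h^k-\lambda^k>(\omega/\upsilon-1)\lambda^k$. Take a coordinate with the largest $|\nabla_jf(x^k)|$ and move it by $\tau\ge0$ against the gradient. This changes $G^k$ by at most $-(h^k-\lambda^k)\tau+\tau^2$. Hence $\Gamma^k\ge(h^k-\lambda^k)^2/4$, and (13) gives the claim.

(b) Telescoping, the triangle inequality and (13) give

$$\sum_{l=k}^mD^l\le F(x^k)-F(x^{m+1})-\lambda^k\|x^{m+1}-x^k\|_1\le\Gamma^k\le\frac{D^k}{1-\delta^2}.$$

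Rearranging proves (b). ∎

These properties lead to equation (3).

**Lemma 3.3** *Let $\gamma=\gamma(\delta,\omega)$ and $C_0=2/(1-\max\{\delta,\omega\}^{2\gamma})$. If $\mathcal I$ is a nonempty finite set of consecutive indices on which $\lambda^k\ge\lambda>0$, then*

$$|\mathcal I|+1\le C_0E^\gamma,\qquad\text{where } E=\frac1{\eta\lambda^2}\sum_{k\in\mathcal I}D^k.$$

**Proof.** We use induction on $|\mathcal I|$. Increasing $\lambda$ strengthens the claim, so we may assume $\lambda=\min_{k\in\mathcal I}\lambda^k$. Let $k$ be the first index attaining this minimum. Let $\mathcal I_-$ and $\mathcal I_+$ be the parts of $\mathcal I$ before and after $k$, so that

$$|\mathcal I|+1=(|\mathcal I_-|+1)+(|\mathcal I_+|+1).$$

Write $E=E_-+E_+$, where $E_-$ collects the terms from $\mathcal I_-$ and $E_+$ those from $\{k\}\cup\mathcal I_+$. By Lemma 3.2(a), $E\ge1$.

The weights lie on the grid, so they are at least $\lambda/\omega$ on $\mathcal I_-$. The induction hypothesis and Lemma 3.2(b) give

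$$|\mathcal I_-|+1\le C_0(\omega^2E_-)^\gamma,\qquad|\mathcal I_+|+1\le C_0(\delta^2E_+)^\gamma,$$

each whenever the set in question is nonempty.

Case (1): Both sets are nonempty. Since $2\gamma/(1-\gamma)=s=s(\delta,\omega)$, Hölder's inequality yields

$$\omega^{2\gamma}E_-^\gamma+\delta^{2\gamma}E_+^\gamma\le(\omega^s+\delta^s)^{1-\gamma}E^\gamma=E^\gamma.$$

Case (2): Exactly one set is nonempty. Then $|\mathcal I|+1\le1+C_0\max\{\delta,\omega\}^{2\gamma}E^\gamma\le C_0E^\gamma$.

Case (3): Both sets are empty. Then $|\mathcal I|+1=2\le C_0E^\gamma$. ∎

**Theorem 3.2** *Let $0<\delta<1$ and $0<\upsilon<\omega<1$. There is a constant $C_1=C_1(\delta,\upsilon,\omega)$ such that, on every problem in $\mathcal P(n,\delta)$, the friction method satisfies*

$$F(x^{k+m})-F^*\le\frac{1+\delta^2}2\,(F(x^k)-F^*)\qquad\forall k\ge0,\quad m\ge1+C_1n^{\gamma(\delta,\omega)}.$$

*In particular, $K(n,\delta,\upsilon)=O(n^{\gamma(\delta,\omega)})$.*

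**Proof.** Let $\Delta=F(x^k)-F^*$. By (13), $F$ is nonincreasing along the iterates, so we may assume $\Delta>0$. Also $\sum_{l\ge k}D^l\le\Delta$. Put

$$\lambda=\sqrt{\frac{(1-\delta)\Delta}{8n}},\qquad \gamma=\gamma(\delta,\omega),\qquad C_1=C_0\Big(\frac8{\eta(1-\delta)}\Big)^\gamma.$$

By Lemma 3.3, there is an $l$ with $k\le l\le k+C_1n^\gamma$ and $\lambda^l<\lambda$. Strong convexity gives $\|x^l-x^*\|_1\le\sqrt{2n\Delta/(1-\delta)}$. Hence

$$\Gamma^l\ge F(x^l)-G^l(x^*)\ge F(x^l)-F^*-\Delta/2.$$

Using (13) once more,

$$F(x^{l+1})-F^*\le\delta^2(F(x^l)-F^*)+(1-\delta^2)\frac\Delta2\le\frac{1+\delta^2}2\,\Delta.$$

Monotonicity completes the proof. ∎

### 3.4 The Optimal Exponent

Let $\underline\gamma$ and $\overline\gamma$ be the lower and upper limits of $\ln K(n,\delta,\upsilon)/\ln n$ as $n\to\infty$. The two theorems combine as follows.

**Corollary 3.1**

**(a)** *For all $\delta,\upsilon\in(0,1)$,*
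$$0<\gamma(\delta/6,\upsilon/4)\le\underline\gamma\le\overline\gamma\le\gamma(\delta,\upsilon)<1.$$

**(b)** *If $\delta\upsilon\to0$ with $\delta,\upsilon$ bounded away from 1, then $\underline\gamma$ and $\overline\gamma$ both equal $(1+o(1))\gamma(\delta,\upsilon)$. If one parameter is fixed and the other, denoted by $\epsilon$, tends to 0, then both equal*
$$(1+o(1))\,\frac{\ln\ln(1/\epsilon)}{2\ln(1/\epsilon)}.$$

**(c)** *If $\delta$ is fixed and $\upsilon_n\in(0,1)$ satisfies $\upsilon_n=n^{-o(1)}$, then $K(n,\delta,\upsilon_n)$ grows faster than every power of $\ln n$.*

**Proof.** (a) Use Theorems 3.1 and 3.2, and let $\omega\downarrow\upsilon$.

(b) Let $L\ge\ell$ be the numbers $\ln(1/\delta)$ and $\ln(1/\upsilon)$, so that $e^{-sL}+e^{-s\ell}=1$. Here $L\to\infty$ and $\ell$ is bounded away from 0. Hence $s\to0$ and $\gamma\sim s/2$. Passing to $(\delta/6,\upsilon/4)$ adds at most $\ln6$ to each of $L$ and $\ell$. By taking subsequences, it suffices to treat two cases.

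If $\ell\to\infty$, then homogeneity and monotonicity show that this passage divides $s$ by at most $1+(\ln6)/\ell$, which tends to 1.

If $\ell$ is bounded, fix $\tau>0$ and try the value $s'=\tau(\ln L)/L$. Then

$$e^{-s'L}=L^{-\tau},\qquad 1-e^{-s'\ell}\sim\tau\ell(\ln L)/L.$$

For large $L$, the first quantity is the larger when $\tau<1$ and the smaller when $\tau>1$. Thus $s\sim(\ln L)/L$, both before and after the passage.

(c) Decreasing $\upsilon_n$ cannot increase $K$. We may therefore assume that $L=\ln(1/\upsilon_n)$ satisfies $\sqrt{\ln n}\le L=o(\ln n)$. Then (12) and the estimate of $s$ in (b) give

$$\ln K\ge(1-o(1))\frac{\ln L}{2L}\ln n\ge(1-o(1))\,\frac{\ln n}{4L}\,\ln\ln n,$$

and $(\ln n)/L\to\infty$. ∎

For example, when $\delta=\upsilon=1/2$, the exponent lies between $0.13$ and $1/3$.

## 4 The CGD Method with a Fixed Threshold

In [13, Section 4.1], the threshold decreases to a fixed floor and remains there as long as the stepsizes exceed $1/2$. We show that, with a fixed threshold, the CGD method can be polynomially slower than the friction method. The example consists of identical independent subproblems, which the threshold forces the method to visit in turn.

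**Theorem 4.1** *Let $0<\delta<1$, $0<\upsilon\le1/2$, $\mu>0$ and $\upsilon^2\delta^2n\ge\max\{15,\,3\log_2(1/\delta)\}$. There is a problem (1)–(2) in $\mathcal P(n,\delta)$ with the following property. The CGD method with (5) or (6), $\upsilon^k=\upsilon$, any scalings $H^k=\theta^kI\succ0$, the minimization rule and no continuation satisfies*

$$\|x^{k+1}-x^*\|=\xi\,\|x^k-x^*\|>0\qquad\forall k,$$

*for a constant $\xi\ge\delta^{6/(\upsilon^2\delta^2n)}$.*

**Proof.** Put

$$T=\lceil\upsilon^2\delta^2n/3\rceil,\qquad\xi=\delta^{2/T},\qquad m=\lfloor2\xi^3/(\upsilon\delta)^2\rfloor.$$

The hypotheses give $5\le T\le0.4\,\upsilon^2\delta^2n$, $\xi^3\ge\delta^2$ and $\xi^{1/2}\ge1/2\ge\upsilon$. They also give $T(m+2)\le2.5\,T/(\upsilon\delta)^2\le n$.

Let $\zeta_1=\xi^{3/2}/(\upsilon\delta\sqrt m)$. By the choice of $m$,

$$1+\upsilon^2<2-\upsilon^2<\zeta_1^{-2}\le2.$$

Thus $\zeta_2=\sqrt{1-\zeta_1^2}$ satisfies $\upsilon\zeta_1<\zeta_2\le\zeta_1$.

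Choose disjoint index sets $U_i$ and $Z_i$, of sizes $m$ and 2, with $i$ taken modulo $T$. Let $u_i$ be the unit vector equal to $1/\sqrt m$ on $U_i$. Let $z_i$ be the unit vector equal to $(\zeta_1,\zeta_2)$ on $Z_i$. Define

$$Q=I-\delta\sum_{i=0}^{T-1}(u_iz_i^T+z_iu_i^T),\qquad r^k=\sqrt m\,\Big(\delta\xi^{k-1}z_{k-1}+\sum_{i=k}^{k+T-2}\xi^iu_i\Big).$$

The eigenvalues of $Q$ are $1$ and $1\pm\delta$. Set $c_j=\mu+r_j^0$ on the chosen sets and $c_j=0$ elsewhere, and take $A=Q^{1/2}$, $b=A^{-1}c$. Coordinates outside the chosen sets remain zero, and we disregard them.

We prove by induction that

$$x^k\ge0,\qquad r^0-Qx^k=r^k. \tag{14}$$

This holds for $k=0$. Given (14), we have $-\nabla_jf(x^k)-\mu=r_j^k\ge0$. Therefore $d_j=r_j^k/\theta^k$ and $q_j=-(r_j^k)^2/(2\theta^k)$, and the rules (5) and (6) coincide.

The largest entry of $r^k$ is $\sqrt m\,\delta\xi^{k-1}\zeta_1=\xi^{k+1/2}/\upsilon$. So the selected entries are those that are at least $\xi^{k+1/2}$, which means that

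$$\mathcal J^k=Z_{k-1}\cup U_k.$$

The principal submatrix of $Q$ on this block is the identity, and the search ray stays in the nonnegative orthant. The minimization rule thus gives $\alpha^k=\theta^k$ and

$$x^{k+1}-x^k=\sqrt m\,(\delta\xi^{k-1}z_{k-1}+\xi^ku_k).$$

Subtracting $Q$ times this vector from $r^k$ removes these two terms and adds $\sqrt m\,(\delta^2\xi^{k-1}u_{k-1}+\delta\xi^kz_k)$. Since $\delta^2=\xi^T$, the result is $r^{k+1}$. This proves (14).

The vector $Q^{-1}r^0=\sum_{l\ge0}(I-Q)^lr^0$ is positive on the chosen sets and satisfies the optimality conditions, so it equals $x^*$. By (14), $x^*-x^k=Q^{-1}r^k$. Finally, $r^{k+1}=\xi\,\Pi r^k$, where the permutation matrix $\Pi$ shifts $i$ to $i+1$ and commutes with $Q$. Taking norms proves the theorem. ∎

**Remark 2** The same iterates arise from $H^k=I$ and the Armijo rule of [13] with initial stepsize 1 and $\sigma\le(1-\delta)/2$, since the unit step is accepted. The example then meets the hypotheses of [13, Corollary 3.3], in the form given in Remark 3 there, except the one on the block. Dropping that hypothesis changes the factor from $\delta$ to $\delta^{2/T}$, with $T$ proportional to $n$.

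A standard descent argument, of the kind used in [12, 9], shows that the example has the right order for rule (6).

**Proposition 4.1** *On $\mathcal P(n,\delta)$, the CGD method with (6), $\upsilon^k=\upsilon$, $H^k=I$, the minimization rule and no continuation satisfies*

$$F(x^{k+1})-F^*\le\Big(1-\frac1{\kappa(1+\upsilon^2n)}\Big)(F(x^k)-F^*).$$

**Proof.** Let $q_{\mathcal J}=\sum_{j\in\mathcal J^k}q_j$ and $q=\sum_jq_j$. By (6), $|q|\le(1+\upsilon^2n)|q_{\mathcal J}|$. The trial step $\alpha=1/(1+\delta)$ and the convexity of $\|\cdot\|_1$ give

$$F(x^{k+1})\le F(x^k)-|q_{\mathcal J}|/(1+\delta).$$

Evaluating the sum of the models (4) at $(1-\delta)(x^*-x^k)$, and using the strong convexity of $f$, gives $|q|\ge(1-\delta)(F(x^k)-F^*)$. The three inequalities imply the claim. ∎

Suppose that $\kappa\ge2$, $\upsilon\le1/2$ and $\upsilon^2n\ge135$. Then $\delta\ge1/3$ and $\ln(1/\delta)\le4/\kappa$, so Theorem 4.1 applies and gives $\ln(1/\xi)\le216/(\kappa\upsilon^2n)$. In this range, the method of Proposition 4.1 asymptotically needs $\kappa\upsilon^2n$ iterations per digit of accuracy in the worst case, up to absolute constants.

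## 5 Conclusions and Extensions

Selecting coordinates by a relative threshold that is bounded away from zero costs a power of the dimension in the worst case, even when the columns of $A$ are arbitrarily close to orthonormal. Line searches, nonmonotone steps, continuation and subspace minimization cannot remove this cost. The friction method reduces it to a sublinear power, whose exponent is asymptotically optimal in the sense of Corollary 3.1(b). The CGD method with exact line search and a fixed threshold $\upsilon\le1/2$ pays a full factor of $n$.

We have not determined the exact exponent for a fixed pair $(\delta,\upsilon)$, nor shown that $\underline\gamma=\overline\gamma$. The constants in (12) are not optimized, and that bound is informative only for large $n$. Our matrices are also specially constructed, so the results are consistent with the small iteration counts reported in [13] for Gaussian and partial DCT matrices. They do show that restricted isometry alone cannot yield a dimension-free bound on those counts.
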